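# The sample size needed to find the dimension of the non-Gaussian subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the signal dimension in non-Gaussian component analysis have been derived under the condition that no projection of the signal has zero excess kurtosis. We study what any method can achieve under this condition. Let the data be $p$-variate and sub-Gaussian, let the signal dimension be at least $k$, and let the absolute excess kurtosis of every signal projection lie between $\delta\le 1/25$ and $L\delta$, for a fixed $L\ge2$. The minimax sample size for finding the dimension is then $(p-k)/\delta^2+(k+1)/\delta$, up to a power of $\log p$. A signal dimension is thus cheaper than a noise dimension. If only eight moments are bounded, the sample size is of order $p/\delta^2$. If only four are bounded, no sample size is uniformly sufficient. We also show that fourth order blind identification (FOBI) sees the whole signal when $L\le2$, can miss a part of it for each $L>2$, and can miss all directions but one when $L$ is unrestricted.

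**Index terms:** FOBI, kurtosis, minimax lower bound, non-Gaussian component analysis.

## I. Introduction

In the non-Gaussian component analysis (NGCA) model one observes independent copies $x_1,\dots,x_n$ of
$$x=Az+b=A_1z_1+A_2z_2+b .$$
Here $A=(A_1,A_2)$ is an unknown nonsingular $p\times p$ matrix, and $z=(z_1',z_2')'$ has mean zero and covariance matrix $I_p$. The signal $z_1\in\mathbb R^q$ has no Gaussian projection, and its components may be dependent. The noise $z_2\sim N_{p-q}(0,I)$ is independent of $z_1$. The parameter of interest is $q$.

Nordhausen, Oja, Tyler and Virta [1] test and estimate $q$ through the eigenvalues of the FOBI matrix [2]
$$R=E(\|y\|^2yy'),\qquad y=\mathrm{Cov}(x)^{-1/2}(x-b).$$
They assume finite fourth moments and $\gamma(u'z_1)\ne0$ for every unit vector $u$, where $\gamma$ denotes excess kurtosis. By compactness, this means that for some $\delta>0$ and $L\ge1$,
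$$\delta\le|\gamma(u'z_1)|\le L\delta\quad\text{for all unit }u\in\mathbb R^q. \tag{K}$$
An elliptical signal with nonzero kurtosis has $L=1$. A signal made of $s$ independent elliptical blocks with a common nonzero kurtosis has $L=s$. We ask how many observations are needed to find $q$ under (K).

Further tests for $q$ are given in [3]–[5], and algorithms for recovering the subspace, or a part of it, in [6]–[8]. The closest optimality results concern a related problem. Auddy and Yuan [9] estimate the kurtoses of all projections with error of order $\sqrt{p/n}$ in the independent component model. Tang, Han and Zhang [10] give lower bounds of this order for estimating and detecting a cumulant tensor. These results point to the sample size $p/\delta^2$.

We show that, for light tails and bounded $L$, only the noise dimensions need to be paid for at this rate. If there are few of them, $q$ can be found from a sample much too small to detect a single direction of kurtosis $\delta$ in Gaussian noise. To our knowledge, the dependence of the minimax sample size on the signal dimension has not been determined before under (K).

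Section II describes what (K) implies for FOBI. Section III gives the lower bound, and Section IV an estimate that attains it up to logarithms for light tails and bounded $L$. Section V lists the remaining gaps. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a random variable, $\|Y\|_r=(E|Y|^r)^{1/r}$. A prime denotes transposition without conjugation. The letter $C$ stands for absolute constants, and $\ell=\lceil1+\log p\rceil$.

## II. The kurtosis condition and FOBI

For $4\le m\le\infty$ and $1\le L\le\infty$, let $\mathcal P_m(q;\delta,L)$ be the set of $p$-variate NGCA distributions with signal dimension $q$ that satisfy (K) and
$$\|u'z\|_r\le2\sqrt r\quad\text{for all unit }u\in\mathbb R^p\text{ and all finite }r\in[2,m]. \tag{M}$$
The case $m=\infty$ is the sub-Gaussian one, and $L=\infty$ removes the upper bound in (K).

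The quantity estimated in [1] is $q_R=\operatorname{rank}(R-(p+2)I_p)$, which never exceeds $q$.

**Theorem 1.**

*(i) If $q\ge1$, the fourth moments are finite and (K) holds, then $q_R\ge1$. If moreover $L\le2$, then $q_R=q$.*

*(ii) Let $2<L<\infty$ and $1\le r<q\le p$, with $(r+2)/(q-r)\le1-2/L$. For all small $\delta$, some member of $\mathcal P_\infty(q;\delta,L)$ has $q_R=q-r$.*

*(iii) For $2\le q\le p$ and all small $\delta$, some member of $\mathcal P_\infty(q;\delta,\infty)$ has $q_R=1$.*

The examples are mixtures of four centered normal distributions. In case (iii), the statistic $T_0$ of [1] tends to a positive constant and $T_1=O_P(1/n)$. The estimate in [1, Corollary 1] then converges to 1, although the signal dimension is $q$. The eigenvalue hypothesis $H_{0,q}$ of [1] is therefore an additional assumption, which the kurtosis condition does not imply.

## III. Lower bound for the sample size

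From now on $0<\delta\le1/25$ and $0\le k<p$. Let $n_m=n_m(p,k,\delta,L)$ be the smallest $n$ for which some estimate $\hat q$ satisfies
$$\mathbb P(\hat q=q)\ge3/4\quad\text{for all }q\in\{k,\dots,p\}\text{ and all laws in }\mathcal P_m(q;\delta,L).$$
The estimate may depend on $k,\delta,L$ and $m$. For $m>4$ put
$$a=4/(m-4),$$
so that $a=0$ for sub-Gaussian data and $a=1$ for eight moments.

**Theorem 2.** *For $2\le L\le\infty$ and $4<m\le\infty$,*
$$n_m\ \ge\ \frac1{80}\left(\frac{p-k}{\delta^2}+\frac{k+1}{\delta^{1+a}}\right).$$
*The bound holds even for deciding between $q=k$ and $q=k+1$. Moreover, $n_4=\infty$.*

The first term comes from hiding one signal direction in the noise. For $k=0$ it is of the kind obtained in [10]. The second term comes from hiding one Gaussian direction in a dependent signal. The last statement shows that, under fourth moments alone, no method has a uniform guarantee, even with $p$ and $\delta$ fixed.

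## IV. An estimate of the dimension

**Theorem 3.** *Let $8\le m\le\infty$.*

*(i) For $1\le L\le\infty$, $\ n_m\le Cp/\delta^2$.*

*(ii) For $1\le L<\infty$,*
$$n_m\le C(L\ell)^{15}\left(\frac{p-k+p^a}{\delta^2}+\frac{k+1}{\delta^{1+a}}\right).$$

*(iii) For $1\le L<2$ and $k\ge p/2$,*
$$n_m\le\frac{C\ell^2}{(2-L)^2}\left(\frac{p^a}{\delta^2}+\frac p{\delta^{1+a}}\right).$$

Part (i) is the benchmark obtained by estimating every directional kurtosis, as in [9]. Part (ii) is the main result. If $p\delta\ge1$, then
$$p^a\delta^{-2}\le p\delta^{-1-a}\le(p-k)\delta^{-2}+k\delta^{-1-a}.$$
Theorems 2 and 3 therefore give the following.

**Corollary 1.** *Let $2\le L<\infty$. If $m=\infty$, or if $m\ge8$ and $p\delta\ge1$, then $n_m$ equals*
$$\frac{p-k}{\delta^2}+\frac{k+1}{\delta^{1+a}}$$
*within a factor $C(L\ell)^{15}$. For all $k$ and $2\le L\le\infty$, $n_8$ equals $p/\delta^2$ within an absolute constant.*

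For example, take sub-Gaussian data, $\delta=1/p$ and fixed $L$, and ignore logarithms. With boundedly many Gaussian directions, the sample size is $p^2$ instead of the benchmark $p^3$. With $k=p/2$, it is $p^3$ for $L\ge2$ and at most $p^2$ for $L<2$. So the constant 2 in Theorem 2 is sharp, and it is also the boundary in Theorem 1.

We now construct the estimate for part (ii). It first finds a small subspace that nearly contains all Gaussian directions, and then estimates kurtoses in that subspace only. A separate subsample is used to whiten the data roughly, so that
$$\tfrac12I_p\preceq AA'\preceq2I_p. \tag{1}$$
Put
$$d=p-k,\qquad\mu=\frac1{192L},\qquad\eta=\frac\mu{15\ell},\qquad J=\lceil\eta^{-3}\rceil,$$
$$\Lambda=\frac{p^a}{\delta^2}+\frac p{\delta^{1+a}},\qquad N=\lceil C\ell^2\eta^{-7}\Lambda\rceil .$$

Four observations give a complex vector $\xi=x_1+\mathrm ix_2-x_3-\mathrm ix_4$, as in Good's formula for cumulants [11]. Fix a sign $\varsigma=\pm1$. For an orthogonal projection $P$ of rank $j\ge8d$, use $N$ new copies of $\xi$ to compute
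$$\widehat M(P)=\frac{\varsigma}{16L\delta N}\sum_{i=1}^N\mathrm{Re}\left\{\frac{\xi_i'P\xi_i}{j}\,\xi_i\xi_i'\right\}. \tag{2}$$
This estimates a cumulant matrix in the sense of [12]. It is a version of FOBI with the radius measured in the range of $P$. Its weight $\xi'P\xi/j$ has second moment $O(L\delta+1/j)$, which is the source of the saving. For $j<8d$ we set $\widehat M(P)=I_p$.

The procedure builds a list of *steps* $(P_s,B_s,\lambda_s)$, where $P_s$ is a projection of rank $j_s$. A *run* of length $t$ draws $\widehat M_s=\widehat M(P_s)$, $s<t$, from unused observations. It then computes
$$\widehat F_s=I_p-\eta B_s\widehat M_s,\qquad\widehat G_0=I_p,\qquad\widehat G_{s+1}=\big(\widehat F_s\widehat G_s,\ \eta\sqrt{\lambda_s}\,B_s\big). \tag{3}$$

**Screening with sign $\varsigma$:**

1. *For $t=0,\dots,J-1$, make a new run of length $t$. Let $h_1\ge\dots\ge h_p$ and $u_1,\dots,u_p$ be the eigenvalues and orthonormal eigenvectors of $\widehat G_t\widehat G_t'$. Choose $j_t$ to maximize $jh_j$, and put*
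$$\lambda_t=h_{j_t},\qquad P_t=\sum_{i\le j_t}u_iu_i',\qquad B_t=\sum_{i\le j_t}\frac{\lambda_t}{h_i}u_iu_i'.$$
2. *Make $\ell$ new runs of length $J$. In each, put $\Pi_s=\widehat F_{J-1}\cdots\widehat F_s$ and $\Pi_J=I_p$. Keep the columns of $\Pi_{s+1}B_s$ for every $s$ with $j_s<8d$.*
3. *Return the span $W_\varsigma$ of all kept columns.*

Adapting the weights to a current estimate is in the spirit of structural adaptation [13]. The columns appended in (3) are a form of covariance inflation [14]. They ensure that the sampling error of a run stays small relative to its mean, even if the products of the $\widehat F_s$ amplify it.

Let $W=W_{+1}+W_{-1}$. From new observations, compute the median $\hat\gamma(u)$ of blockwise sample excess kurtoses of $u'x$, as in Lemma 2 below with $h=\delta/4$. The estimate is
$$\hat q=p-\max\big\{\dim U:\ U\text{ a subspace of }W,\ |\hat\gamma(u)|\le\delta/2\text{ for all }u\in U\setminus\{0\}\big\}. \tag{4}$$

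## V. Final remarks

The estimate (4) shows what is statistically possible and is not meant for practical use. We have not optimized the exponent 15, and we give no efficient algorithm for the search in (4).

The gain over $p/\delta^2$ is proved only when $L$ is small compared with $p$. Independent components with a common kurtosis have $L=q$, so the gain concerns dependent signals. For $L=\infty$ and $m\ge8$, our bounds match when $m=8$ or when $p-k$ is proportional to $p$. We do not know whether the first part of Corollary 1 holds in general without a bound on $L$. For $4<m<8$ we have proved only the lower bound.

## VI. Appendix: Proofs

Let $\kappa(u_1,u_2,u_3,u_4)$ be the joint cumulant of $u_1'x,\dots,u_4'x$, and let $\kappa(u)=\kappa(u,u,u,u)$. This symmetric multilinear form depends on its arguments only through $A_1'u_i$. It vanishes whenever an argument lies in
$$V=\ker A_1',\qquad\dim V=p-q .$$
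Every nonzero $u$ in the $q$-dimensional space $\ker A_2'$ has $|\gamma(u'x)|\ge\delta$.

Under (K), all signal kurtoses have the same sign, by continuity and because $\gamma$ is even in $u$. Below, $\varsigma$ is this true sign, with $\varsigma=1$ if $q=0$. Thus
$$\delta\|A_1'u\|^4\le\varsigma\kappa(u)\le L\delta\|A_1'u\|^4. \tag{5}$$

**Lemma 1.** *Assume (K). If $e_1,\dots,e_j$ is an orthonormal basis of the range of an orthogonal projection $P$, then*
$$\varsigma\sum_{i,l\le j}\kappa(e_i,e_i,e_l,e_l)\ge\frac\delta3\,(\operatorname{tr}A_1'PA_1)^2. \tag{6}$$
*If $L<\infty$, then for all $u,w$,*
$$\varsigma\kappa(u,u,w,w)\ge\frac{(2-L)\delta}3\|A_1'u\|^2\|A_1'w\|^2. \tag{7}$$

*Proof.* For $g\sim N(0,P)$, the sum in (6) equals $E\kappa(g)/3$. Now use (5) and Jensen's inequality.

For (7), we may assume $\|A_1'u\|=\|A_1'w\|=1$. Then $\|A_1'(u+w)\|^4+\|A_1'(u-w)\|^4\ge8$. Apply (5) to the identity
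$$12\kappa(u,u,w,w)=\kappa(u+w)+\kappa(u-w)-2\kappa(u)-2\kappa(w).\qquad\square$$

### Proof of Theorem 1

By affine invariance we may take $A=I_p$ and $b=0$. For any orthonormal basis,
$$u'(R-(p+2)I_p)u=\sum_{i\le p}\kappa(u,u,e_i,e_i)=\tfrac1{12}\Delta\kappa(u), \tag{8}$$
where $\Delta$ is the Laplacian. By (6), this form has nonzero trace, so $q_R\ge1$. Let $L\le2$, let $u$ be a unit signal direction, and take $e_1=u$. By (5) and (7), $\varsigma$ times (8) is at least $\delta$. This proves (i).

For $1\le r<q$, put $\beta=(r+2)/(q-r)$ and fix $c>\beta^2$. Let $g_1\sim N_r(0,I)$, $g_2\sim N_{q-r}(0,I)$ and uniform signs $\epsilon_1,\epsilon_2$ be independent. For small $t>0$ define $z_1=(\sigma_1g_1',\sigma_2g_2')'$, where
$$\sigma_1^2=1+t\epsilon_1,\qquad\sigma_2^2=1+t\big(-\beta\epsilon_1+\sqrt{c-\beta^2}\,\epsilon_2\big).$$
This vector is standardized. Condition (M) holds with $m=\infty$, because $\sigma_i^2\le2$. For a signal direction $u=(u_1',u_2')'$,
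$$\kappa(u)=3\operatorname{Var}\big(\sigma_1^2\|u_1\|^2+\sigma_2^2\|u_2\|^2\big)=3t^2\big(\|u_1\|^4-2\beta\|u_1\|^2\|u_2\|^2+c\|u_2\|^4\big),$$
which is positive for $u\ne0$. The form (8) equals
$$t^2\{r+2-\beta(q-r)\}\|u_1\|^2+t^2\{c(q-r+2)-r\beta\}\|u_2\|^2 .$$
The first coefficient is zero. The second is positive, since $c(q-r+2)>\beta^2(q-r)=\beta(r+2)$. Hence $q_R=q-r$.

Taking $r=q-1$ proves (iii). In (ii) we have $\beta<1$ and may take $c=1$. The kurtoses then range from $3t^2(1-\beta)/2$ to $3t^2$, and their ratio is $2/(1-\beta)\le L$. Choose $t$ so that the minimum equals $\delta$. $\square$

### Proof of Theorem 2

It suffices to find two mixtures of $n$-sample laws, with $q=k$ and $q=k+1$, at total variation distance below $1/2$. We use the second moment method for spiked covariance matrices, as in [15], and the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

For unit vectors $v,w$ and $|c|<1$, the likelihood ratios of $N(0,I+cvv')$ and $N(0,I+cww')$ with respect to $N(0,I)$ have inner product
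$$(1-c^2\rho^2)^{-1/2},\qquad\rho=v'w. \tag{9}$$
Let $Q_j(\varepsilon,\theta)=(1-\varepsilon)N_j(0,I)+\varepsilon N_j(0,(1+\theta)I)$. Each projection of this law has excess kurtosis
$$f(\varepsilon,\theta)=3\varepsilon(1-\varepsilon)\theta^2/(1+\varepsilon\theta)^2.$$

*A signal direction hidden in the noise.* Since $\delta\le1/25$, we have $f(4\delta,1/2)\ge2\delta$. Choose $\varepsilon\le4\delta$ with $f(\varepsilon,1/2)=2\delta$. Let the first $k$ coordinates have law $Q_k(\varepsilon,1/2)$. Independently, let the other $d=p-k$ coordinates have one of the laws
$$N_d(0,I)\qquad\text{or}\qquad(1-\varepsilon)N_d(0,I)+\varepsilon N_d(0,I+vv'/2).$$
The signal dimensions are $k$ and $k+1$. In the second case, a unit signal direction with block components $u_1,u_2$ has kurtosis $2\delta(\|u_1\|^4+u_2^4)\in[\delta,2\delta]$. So (K) holds in both cases. Every standardized projection is conditionally centered normal with variance at most $3/2$, which gives (M).

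Let $v,w$ be independent and uniform on the unit sphere. The even moments of $\rho$ are bounded by those of $N(0,1/d)$. For $n\le d/(16\delta^2)$, formula (9) gives
$$1+\chi^2=E\big[1+\varepsilon^2\{(1-\rho^2/4)^{-1/2}-1\}\big]^n\le Ee^{4n\delta^2\rho^2}\le(1-8n\delta^2/d)^{-1/2}\le\sqrt2 .$$
Hence $n_m>d/(16\delta^2)$.

*A Gaussian direction hidden in the signal.* Put $j=k+1$ and $\theta=\delta^{-a/2}\ge1$. Since
$$f(\delta^{1+a},\theta)\ge3\delta(1-\delta)/(1+\delta)^2\ge\delta,$$
there is $\varepsilon\le\delta^{1+a}$ with $f(\varepsilon,\theta)=\delta$. Compare
$$Q_j(\varepsilon,\theta)\qquad\text{and}\qquad(1-\varepsilon)N_j(0,I)+\varepsilon N_j\big(0,(1+\theta)I-\theta vv'\big),$$
each completed by $p-j$ independent standard normal coordinates. In the second law, the coordinate along $v$ is standard normal and independent of the others. The signal dimensions are therefore $k+1$ and $k$, and all signal kurtoses equal $\delta$.

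Given the mixture label $\iota\in\{0,1\}$, a standardized projection is centered normal with variance at most $1+\theta\iota$. Condition (M) follows from $\|1+\theta\iota\|_{m/2}\le1+\theta\varepsilon^{2/m}\le2$.

Take $v$ uniform and reveal all labels, which can only increase the distance. Let $\nu$ be the number of labels equal to one. Only these $\nu$ observations have different laws under the two hypotheses. If $n\le j/(64\delta^{1+a})$, then $\mathbb P(\nu>j/16)\le1/4$.

For $\nu=0$ the conditional laws agree. For $1\le\nu\le j/16$, rescale by $\sqrt{1+\theta}$ and use (9) with $c=-\theta/(1+\theta)$. Since $1-\rho^2\sim\mathrm{Beta}((j-1)/2,1/2)$,
$$1+\chi^2\le E(1-\rho^2)^{-\nu}=\prod_{i=1}^\nu\Big(1+\frac1{j-1-2i}\Big)\le e^{1/13}.$$
The total distance is below $0.25+0.15$, so $n_m>(k+1)/(64\delta^{1+a})$.

The theorem follows from $\max(s/16,t/64)\ge(s+t)/80$. Finally, $n_4\ge n_m$ for all $m>4$, and $a\to\infty$ as $m\downarrow4$. $\square$

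### Four lemmas for Theorem 3

Assume (K) and (M) with $m\ge8$, and let $q\ge k$. We use two known facts.

- Events indexed by $u\in\mathbb R^D$ and defined by a bounded number of polynomial inequalities of bounded degree, in $u$ and the data, form a class of VC dimension at most $CD$ [16].
- Suppose that every event in a class has probability at most $1/16$, and that the number $K$ of independent, identically distributed blocks is at least $C$ times the VC dimension. Then, with probability at least $1-e^{-K/128}$, each event occurs in at most $K/4$ blocks [17].

We call their combination the *median bound*.

**Lemma 2.** *Let $W$ be a fixed subspace of dimension $D\ge1$, and let $0<h\le1/4$. With $CD/h^2$ observations, the medians $\hat\sigma^2(u)$ and $\hat\gamma(u)$ of blockwise sample variances and excess kurtoses satisfy, with probability at least $0.99$,*
$$|\hat\sigma^2(u)/\operatorname{Var}(u'x)-1|\le h,\qquad|\hat\gamma(u)-\gamma(u'x)|\le h\qquad\text{for all }u\in W\setminus\{0\}.$$

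*Proof.* Take blocks of size $\lceil C/h^2\rceil$ and fix $u$. By (M), the first four block moments of the standardized $u'x$ have bounded means, and their variances are at most a small multiple of $h^2$. The sample variance and kurtosis are Lipschitz functions of these moments near their means. By Chebyshev's inequality, a block satisfies both inequalities with probability at least $15/16$. After clearing denominators, the inequalities are polynomial of bounded degree. Apply the median bound with $CD$ blocks. $\square$

To obtain (1), use Lemma 2 with $W=\mathbb R^p$ and $h=1/4$. Choose a positive definite $\widehat S$ with $|\hat\sigma^2(u)/(u'\widehat Su)-1|\le1/4$ for all $u\ne0$. On the event of the lemma, the true covariance matrix is one such choice. Multiplying the remaining observations by $\widehat S^{-1/2}$ then gives (1). This uses $Cp$ observations.

In Lemmas 3–5 we assume (1) and $L<\infty$.

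**Lemma 3.** *For any rank $j\ge1$ and any $N$, the matrix (2) has mean $M$ given by*
$$u'Mw=\frac{\varsigma}{4L\delta j}\sum_{i\le j}\kappa(e_i,e_i,u,w), \tag{10}$$
*with $e_i$ as in Lemma 1. It satisfies $MV=\{0\}$, $\|M\|\le1$ and, for unit $u,w$,*
$$\operatorname{Var}(u'\widehat Mw)\le C\ell^2\Lambda/(Nj). \tag{11}$$
*If $j\ge8d$, then $\operatorname{tr}(PM)\ge\mu j$.*

*Proof.* We have $E\xi=0$, $E\xi\xi'=0$ and $E\xi\bar\xi'=4AA'$. The fourth cumulant of $\xi$ is $4\kappa$, also when two of the four arguments are conjugated. This gives (10), and hence $MV=\{0\}$.

By Banach's theorem [18], the norm of a symmetric multilinear form on a Euclidean space is attained at equal arguments. By (1) and (5), $|\kappa|$ is thus at most $4L\delta$ on unit vectors, and $\|M\|\le1$.

For $j\ge8d$,
$$\operatorname{tr}A_1'PA_1=\operatorname{tr}(PAA')-\operatorname{tr}A_2'PA_2\ge j/2-2d\ge j/4.$$
Now (6) gives $\operatorname{tr}(PM)\ge j/(192L)$.

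For (11), let $\omega=\xi'P\xi/j$ and $Y=|u'\xi|^2|w'\xi|^2$. Then
$$E|\omega|^2=\frac1{j^2}\Big\{4\sum_{i,l\le j}\kappa(e_i,e_i,e_l,e_l)+32\|PAA'P\|_F^2\Big\}\le16L\delta+\frac{128}j .$$
Put $r=\min(m,4+4\ell)\ge8$ and $\alpha=4/(r-4)=\max(a,1/\ell)$. By (M), $\|\omega\|_{r/2}\le Cr$ and $\|Y\|_{r/4}\le Cr^2$. Since $(1-\alpha)+4\alpha/r+4/r=1$, Hölder's inequality gives
$$E(|\omega|^2Y)\le(E|\omega|^2)^{1-\alpha}\,\|\omega\|_{r/2}^{2\alpha}\,\|Y\|_{r/4}\le CL\ell^2(\delta+1/j)^{1-\alpha}.$$
Also $(\delta+1/j)^{a-\alpha}\le p^{1/\ell}\le e$. Therefore
$$j\operatorname{Var}(u'\widehat Mw)\le\frac{C\ell^2}{N\delta^2}\,(j\delta^{1-a}+j^a)\le\frac{C\ell^2\Lambda}N.\qquad\square$$

Write $M_s=E\widehat M_s$, conditionally on the list of steps. With our choice of $N$, every step satisfies
$$\|M_s\|\le1,\qquad\operatorname{tr}(P_sM_s)\ge\mu j_s,\qquad\operatorname{Var}(u'\widehat M_sw)\le\frac{\eta^7}{j_s}\|u\|^2\|w\|^2. \tag{12}$$
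This includes the steps with $j_s<8d$, for which $\widehat M_s=I_p$.

Given the list, the mean $G_s$ of $\widehat G_s$ in a new run obeys (3) with $F_s=I_p-\eta B_sM_s$. Put $H_s=G_sG_s'$ and $\tau_s=\operatorname{tr}H_s>0$. Then
$$H_{s+1}=F_sH_sF_s'+\eta^2\lambda_sB_s^2. \tag{13}$$
Call step $s$ *good* if
$$\tau_s\le2\ell j_s\lambda_s\qquad\text{and}\qquad\tau_{s+1}\le(1-7\eta^2)\tau_s.$$

**Lemma 4.** *Given a list whose first $t$ steps are good, a new run satisfies*
$$E\|\widehat G_t-G_t\|_F^2\le\eta^6\tau_t,\qquad E\|\widehat G_t\|_F^2\le2\tau_t. \tag{14}$$
*With probability at least $1-2\eta$, all $J$ steps are good, and then $\tau_J\le\eta^6$.*

*Proof.* Let $\Gamma_s=E(\widehat G_s-G_s)(\widehat G_s-G_s)'$. We show by induction that $\Gamma_s\preceq\eta^6H_s$ for $s\le t$, starting from $\Gamma_0=0$. The hypothesis for $s$ gives $E\|\widehat G_s\|_F^2=\tau_s+\operatorname{tr}\Gamma_s\le2\tau_s$. Apart from zero columns,
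$$\widehat G_{s+1}-G_{s+1}=F_s(\widehat G_s-G_s)-\eta B_s(\widehat M_s-M_s)\widehat G_s .$$
The two terms are uncorrelated, because $\widehat M_s$ is independent of $\widehat G_s$. Apply (12) to each column of $\widehat G_s$, and use $\tau_s/j_s\le2\ell\lambda_s$ and $4\ell\eta\le1$. This gives
$$\Gamma_{s+1}\preceq F_s\Gamma_sF_s'+\frac{2\eta^9\tau_s}{j_s}B_s^2\preceq\eta^6\big(F_sH_sF_s'+\eta^2\lambda_sB_s^2\big)=\eta^6H_{s+1},$$
which proves (14).

Now consider the run used to choose step $t$, conditionally on good earlier steps. By Markov's inequality, $\|\widehat G_t-G_t\|_F^2\le\eta^2\tau_t$ with probability at least $1-\eta^4$. On this event $\widehat H=\widehat G_t\widehat G_t'$ satisfies $\|\widehat H-H_t\|_*\le3\eta\tau_t$. The choice of $j_t$ gives $h_i\le j_t\lambda_t/i$ for all $i$. Hence
$$\tau_t/2\le\operatorname{tr}\widehat H\le\ell j_t\lambda_t,$$
which is the first requirement for a good step.

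Since $\widehat HB_t=\lambda_tP_t$ and $\|B_t\|\le1$, (12) yields
$$\operatorname{tr}(B_tM_tH_t)\ge\lambda_t\operatorname{tr}(M_tP_t)-3\eta\tau_t\ge\mu j_t\lambda_t-3\eta\tau_t .$$
Take traces in (13), using $\|B_tM_tG_t\|_F^2\le\tau_t$ and $\operatorname{tr}B_t^2\le j_t$. We obtain
$$\tau_{t+1}\le\tau_t+7\eta^2\tau_t-(2\eta\mu-\eta^2)j_t\lambda_t\le(1-7\eta^2)\tau_t,$$
because $2\eta\mu-\eta^2\ge28\ell\eta^2$ and $j_t\lambda_t\ge\tau_t/(2\ell)$. So step $t$ is good.

The total failure probability is at most $J\eta^4\le2\eta$. If all steps are good, then $\tau_J\le pe^{-7/\eta}\le e^{-6/\eta}\le\eta^6$. $\square$

**Lemma 5.** *For either sign, screening uses at most $4NJ^2$ observations and returns a space of dimension at most $8d\ell J$. For the true sign, with probability at least $0.99$,*
$$\operatorname{dist}(v,W_\varsigma)\le\mu\|v\|\qquad\text{for all }v\in V.$$

*Proof.* At most $J(J-1)/2+\ell J\le J^2$ matrices are drawn. At most $\ell J$ matrices are kept, each of rank below $8d$. This proves the first claim.

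Condition on a list of good steps, and consider one run of length $J$. Summing the identities $\Pi_{s+1}-\Pi_s=\eta\Pi_{s+1}B_s\widehat M_s$ gives
$$I_p=Z+\eta\sum_{s:\,j_s<8d}\Pi_{s+1}B_s,\qquad Z:=\Pi_0+\eta\sum_{s:\,j_s\ge8d}\Pi_{s+1}B_s\widehat M_s .$$
Hence $v-Zv\in W_\varsigma$ for every $v$.

Fix a unit vector $v\in V$. For $j_s\ge8d$, the vector $\widehat M_sv$ has mean zero and covariance matrix at most $\eta^7I_p/j_s$. It is independent of all $\widehat M_t$ with $t>s$. The terms of the sum in $Zv$ are therefore orthogonal in $L^2$.

The blocks of $\widehat G_J$ are $\Pi_0$ and the matrices $\eta\sqrt{\lambda_s}\,\Pi_{s+1}B_s$. Moreover, $j_s\lambda_s\ge\tau_s/(2\ell)\ge\tau_J/(2\ell)$. By (14),
$$E\|(Z-\Pi_0)v\|^2\le\sum_s\frac{\eta^7}{j_s\lambda_s}E\big\|\eta\sqrt{\lambda_s}\,\Pi_{s+1}B_s\big\|_F^2\le\frac{2\ell\eta^7}{\tau_J}\,2\tau_J\le\eta^6 .$$
Also $E\|\Pi_0v\|^2\le2\tau_J\le2\eta^6$. Thus
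$$E\|Zv\|^2\le6\eta^6. \tag{15}$$

It remains to make this uniform in $v$. Let $Z_1,\dots,Z_\ell$ come from the $\ell$ independent runs, and put $V_0=V$. Let $V_i$ be spanned by the right singular vectors of $Z_i|_{V_{i-1}}$ whose singular values exceed $\eta$. Since $V_{i-1}$ is independent of $Z_i$, (15) gives
$$E\dim V_i\le6\eta^4E\dim V_{i-1}.$$
Consequently $\mathbb P(V_\ell\ne\{0\})\le p(6\eta^4)^\ell\le\eta$.

If $V_\ell=\{0\}$, each $v\in V$ is an orthogonal sum of vectors $v_i\in V_{i-1}\cap V_i^\perp$. Then
$$\operatorname{dist}(v,W_\varsigma)\le\sum_i\|Z_iv_i\|\le\eta\sqrt\ell\,\|v\|\le\mu\|v\|.$$
The total failure probability is at most $3\eta<0.01$. $\square$

### Proof of Theorem 3

Suppose that the event of Lemma 2 holds on $W$ with $h=\delta/4$. A subspace of $W$ of dimension greater than $p-q$ contains a nonzero $u\in\ker A_2'$, and there $|\hat\gamma(u)|\ge3\delta/4$. So the maximum in (4) is at most $p-q$. It equals $p-q$ as soon as $W$ contains a $(p-q)$-dimensional subspace on which $|\gamma(u'x)|\le\delta/4$.

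*(i)* Use (4) with $W=\mathbb R^p$. The space $V$ is such a subspace, and Lemma 2 requires $Cp/\delta^2$ observations.

*(ii)* With probability at least $0.97$, the whitening, the screening with the true sign and the final use of Lemma 2 all succeed. By Lemma 5, the orthogonal projection of $V$ onto $W$ has dimension $p-q$. Let $u$ be the projection of a unit vector $v\in V$. Then $\kappa(u)=\kappa(u-v)$ and $\operatorname{Var}(u'x)\ge1/4$, so
$$|\gamma(u'x)|\le16\cdot4L\delta\mu^4\le\delta/4 .$$
Hence $\hat q=q$. The number of observations used is at most
$$Cp+8NJ^2+Cd\ell J/\delta^2\le C(L\ell)^{15}\big(\Lambda+d/\delta^2\big).$$
Since $a\le1$, we have $p\delta^{-1-a}\le d\delta^{-2}+k\delta^{-1-a}$, and (ii) follows.

*(iii)* After whitening, use formula (2) with $P=I_p$, whatever the value of $d$. Only absolute values will be used, so the sign need not be known. Put $c=(2-L)/192$. We have $u'Mu=0$ on $V$. For a unit vector $u\in\ker A_2'$, relations (1), (7) and (10) and the bound $q\ge p/2$ give
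$$|u'Mu|\ge\frac{2-L}{12Lp}\|A_1'u\|^2\operatorname{tr}(A_1'A_1)\ge c .$$

By (11), blocks of $\lceil C\ell^2\Lambda/(pc^2)\rceil$ copies of $\xi$ give $|u'(\widehat M-M)u|\le c\|u\|^2/3$ with probability at least $15/16$, for each $u$. By the median bound, with probability at least $0.99$ the median over $Cp$ blocks has this accuracy for all $u$.

Consider the subspaces on which the absolute value of this median is at most $c\|u\|^2/2$. The space $V$ is one of them, and none of them contains a nonzero vector of $\ker A_2'$. Their largest dimension is therefore $p-q$. The procedure uses at most $C\ell^2\Lambda/(2-L)^2$ observations. $\square$
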